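# The Number of Species Identifiable from Short Reads: An Exact Rank Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Microbial Community Reconstruction (MCR) problem, species frequencies are identifiable from reads of length $L$ exactly when the read-sampling matrix of the database has full column rank. We ask how many species a given read length can accommodate. Counting equations suggests $4^L$. We prove an exact formula for the rank, valid with high probability when the sequences contain enough random regions and are otherwise arbitrary. It involves only the lengths of the sequences and their first and last $L-1$ letters. For sequences of equal length between common primers, the answer is $3\cdot4^{L-1}+1$. For uniformly random sequences it is $(\alpha^*+o(1))4^L$, for an explicit constant $\alpha^*\approx0.999916$, and past this point the fraction of identifiable species falls from one to below $0.0007$. The results for uniform sequences require them to be only a constant factor longer than the reads, which is optimal up to the constant. We also show that longer reads can destroy identifiability, but that a random database has a critical read length, which we determine.

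## 1 Introduction

A microbial community can be profiled by sequencing short reads from a marker gene and comparing them with a reference database. One read may fit many species, so the abundances have to be inferred from the frequencies of all reads together. Zuk, Amir, Zeisel, Shamir and Shental [1] formalized this as the MCR problem. They showed that identifiability is a rank condition on a matrix $A$ with one row for each of the $4^L$ possible reads and one column for each of the $N$ species. Related criteria occur in isoform deconvolution [2], and matrices of the same kind underlie profiling methods based on short words [3].

The rank condition can be checked for a given database, but it does not say how large a database may be. In an experiment with $10{,}000$ random sequences, Zuk et al. observed an abrupt transition to identifiability at $L=7$ [1, Fig. 2]. They attributed it to the number of equations overtaking the number of unknowns. To our knowledge, neither the existence nor the location of this transition has been proved.

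Thresholds are known for the different task of assembling several random sequences without a database. Herring [4] showed that $L\ge(2+\epsilon)\log_4(Nn)$ suffices for $N$ uniform sequences of length $n$. Levick and Shomorony [5] gave nearly matching bounds for binary sequences. There are also precise results on the rank of sparse random matrices [6,7,8], but they concern nonzero entries placed at random, whereas a column of $A$ records overlapping substrings of one word. For signed counts of single letters in a fixed number of long random words, full rank was proved in [9].

In this paper we determine the rank of $A$, and find that the count of equations is not the right answer. A sequence is a walk in the de Bruijn graph [10], so its read counts satisfy a conservation law at every vertex other than its two ends (see [11] for circular sequences). The number of independent equations therefore depends on where the sequences begin and end. Our main result is that, given enough randomness inside the sequences, the ends and lengths account for the entire loss of rank. From this we obtain the largest identifiable database, the set of species that stay identifiable in a larger one, and the critical read length.

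The results concern identifiability, that is, the limit of infinitely many reads. All proofs are in the Appendix.

## 2 Problem Formulation

Let $\Upsilon=\{\mathrm{A,C,G,T}\}$ and $L\ge2$. A word of length $L$ is an *$L$-mer*. Throughout we write

$$E=\Upsilon^L,\qquad V=\Upsilon^{L-1},\qquad Q=4^L,\qquad D=Q-|V|=3\cdot4^{L-1}.$$

For a word $W$, the vector $c(W)\in\mathbb Z^E$ counts the occurrences of each $L$-mer in $W$. A database consists of words $S_1,\dots,S_N$ of lengths $n_j\ge L$, and we put $m_j=n_j-L+1$. The *count matrix* $C$ has columns $c(S_j)$. The read-sampling matrix $A$ of [1] has columns $c(S_j)/m_j$, and a community with frequency vector $\mathbf x$ produces reads with distribution $A\mathbf x$.

The problem $\mathbf{MCR}(L,A)$ is *identifiable* if $A\mathbf x$ determines $\mathbf x$ for all probability vectors $\mathbf x$. *Species $j$ is identifiable* if $A\mathbf x$ always determines $x_j$. Call a column of a matrix *essential* if it is not in the span of the other columns. The columns of $A$ sum to one, so Propositions 1 and 3 of [1] take the following form: the problem is identifiable if and only if $\operatorname{rank}C=N$, and species $j$ is identifiable if and only if column $j$ of $C$ is essential. Ranks are over $\mathbb R$ unless stated otherwise.

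### 2.1 Probabilistic Model

A marker gene alternates between conserved and variable regions. We treat the variable regions as random and make no assumption on the rest.

**Definition 1.** A database has *$b$ variable regions* if each sequence has $b$ specified disjoint intervals of length $6L$, which avoid its first and last $L-1$ positions. The letters in all these intervals are independent and uniform on $\Upsilon$. All other letters are fixed.

The lengths, the intervals and the fixed letters may differ between species. A *uniform database* is one in which all letters are independent and uniform, as in the experiment of [1]. Conditioning on the letters outside suitable intervals reduces it to Definition 1.

*Remark 1.* Independent substitution errors in the reads multiply $A$ on the left by a tensor power of the $4\times4$ error matrix. If that matrix is invertible, the null space of $A$ is unchanged, and so are all our conclusions.

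### 2.2 The Boundary Matrix

Let $u_j,v_j\in V$ be the first and last $L-1$ letters of $S_j$, and let $\mathbf 1_u$ denote the standard basis vector indexed by $u$.

**Definition 2.** The *boundary matrix* $B$ is the $(|V|+1)\times N$ matrix with columns $(\mathbf 1_{v_j}-\mathbf 1_{u_j},\,m_j)$. The *surplus* of the database is

$$\sigma=N-D-\operatorname{rank}B.$$

In the model of Definition 1, neither $B$ nor $\sigma$ is random. The boundary matrix constrains every database.

**Proposition 1.** *We have $\operatorname{rank}A\le\min(N,\,D+\operatorname{rank}B)$. In particular, the problem is not identifiable if $\sigma>0$. Every species whose column in $B$ is essential is identifiable.*

## 3 The Rank of the Read-Sampling Matrix

Our main result says that the bound of Proposition 1 is attained.

**Proposition 2.** *There is an absolute constant $b_0\in\mathbb N$ with the following property. For every prime $p$ and every database with $b\ge b_0p^3$ variable regions,*

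$$\Pr\Big(\operatorname{rank}A\ne\min(N,\,D+\operatorname{rank}B)\Big)\le\frac{p^{-|\sigma|}+3Q^{-3}}{p-1}.\tag{1}$$

The prime is a free parameter, and two choices are useful. With $p=2$, a fixed number of variable regions gives the exact rank with probability tending to one whenever $L$ and $|\sigma|$ tend to infinity. With the largest admissible $p$, the failure probability is $O(b^{-1/3})$, uniformly in $L$, $N$ and the fixed letters. This includes the borderline case $\sigma=0$. Thus, if species are added one at a time, then with probability $1-O(b^{-1/3})$ identifiability is lost at exactly the step where the surplus becomes positive.

The proof counts null vectors modulo $p$, an established approach to random matrices (see [8,12]). The difficulty is that a sequence of length $O(L)$ contains only a bounded number of disjoint $L$-mers, so a column has very little independence. We show that a function on $L$-mers whose sum along a random word is nearly determined by the ends of the word can be corrected to a function whose support a random word rarely meets (Lemma 1). We then show that there are few such supports (Lemma 2).

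Lemma 1 is a quantitative, finite-field counterpart of Janson's characterization of degenerate sliding-window sums [13, Theorem 1.6]. Reductions of additive functionals by gradients also appear in local limit theory [14]. Our proof borrows majority correction from linearity testing [15], and the stopping argument from the classical maximal inequalities of Lévy and Ottaviani.

## 4 Species Identifiability

A problem that is not identifiable may still determine the frequencies of most species, as Zuk et al. found for real 16S rRNA data. In our model the loss is as complete as Proposition 1 permits, and it takes place while the surplus changes by only $O(L)$.

**Proposition 3.** *Consider a database with $b\ge8b_0$ variable regions.*

1. *If $\sigma\le-6L$, then with probability at least $1-4Q^{-3}$ all species are identifiable.*
2. *If $\sigma>6L$, then with probability at least $1-8Q^{-2}$ the identifiable species are exactly those whose columns in $B$ are essential.*

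We apply these results first to sequences with conserved ends, such as those amplified between universal primers. The same calculation covers circular sequences, which we write as words by repeating their first $L-1$ letters at the end.

**Proposition 4.** *Consider a database with $b\ge8b_0$ variable regions. Suppose that $(u_j,v_j,n_j)$ is the same for all $j$, or that all sequences are circular.*

1. *If $N\le3\cdot4^{L-1}+1$, the problem is identifiable with probability $1-O(b^{-1/3})$. For larger $N$ it is never identifiable.*
2. *If $N>3\cdot4^{L-1}+1+6L$, then with probability at least $1-8Q^{-2}$ no species is identifiable.*

Random ends recover almost all of the missing quarter. They do not recover all of it: when $N=4^L$, a fraction of about $\exp(-8)$ of the words in $V$ are not an end of any sequence, and their conservation laws survive.

To describe this precisely, let $G$ be the multigraph on $V$ with an edge $\{u_j,v_j\}$ for each species. Let $\kappa(G)$ be its number of components, counting isolated vertices. A *bridge* is an edge whose deletion increases this number. For $\alpha>0$, let $\eta=\eta(\alpha)$ be the smallest positive solution of $\eta=\exp(-8\alpha(1-\eta))$, and put

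$$\psi(\alpha)=\alpha(1-\eta^2)+\frac{\eta}{4}-1.\tag{2}$$

This function has a unique zero, $\alpha^*\approx0.999916$. We set $n_0=48b_0+2$, and write *w.h.p.* for "with probability tending to one".

**Proposition 5.** *Let $L\to\infty$, and consider a uniform database of $N=N(L)$ sequences, each of length at least $n_0L$.*

1. *For any $N(L)$, w.h.p.*
$$\operatorname{rank}A=\min\big(N,\;4^L+1-\kappa(G)\big).$$
2. *If $N/4^L\to\alpha<\alpha^*$, then w.h.p. the problem is identifiable.*
3. *If $N/4^L\to\alpha\in(\alpha^*,\infty)$, then w.h.p. the identifiable species are exactly the bridges of $G$. Their fraction converges in probability to $\eta(2-\eta)<6.8\times10^{-4}$, and $4^{-L}\dim\ker A$ converges in probability to $\psi(\alpha)$.*

In particular, the square matrix obtained for $N=4^L$ is singular w.h.p., however long the sequences are. Its null space has dimension about $8.4\times10^{-5}\cdot4^L$.

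*Remark 2.* The length assumption is optimal up to the value of $n_0$. Take $N=4^L/2$ sequences of common length $n\le(2-\epsilon)L$. Then $N^2/4^n\to\infty$, so w.h.p. two of them coincide, and parts 1 and 2 both fail.

## 5 The Critical Read Length

Proposition 2 of [1] states that if $N>4$ and no sequence is a substring of another, then identifiability holds for exactly the read lengths at or above some critical value. This needs a correction. Consider the database

$$\mathrm{AACAA},\quad\mathrm{ACAAC},\quad\mathrm{CCCCC},\quad\mathrm{GGGGG},\quad\mathrm{TTTTT}.$$

For $L=2$, the first two sequences have counts $(2,1,1)$ and $(1,2,1)$ on AA, AC, CA, and the five columns are independent. For $L=3$, both contain each of AAC, ACA, CAA once, so their columns are equal. The proof in [1] treats the distribution of shorter reads as a marginal of the distribution of longer reads, which overlooks the reads at the end of each sequence.

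For a random database the conclusion does hold, and the critical value can be computed.

**Proposition 6.** *Let $N\to\infty$, and consider a uniform database with common length $n\ge4n_0\log_2N$. W.h.p. there is an $L_c$ such that, for all $1\le L\le n$, the problem is identifiable if and only if $L\ge L_c$. If $\log_4(N/\alpha^*)$ stays bounded away from the integers, then w.h.p.*

$$L_c=\big\lceil\log_4(N/\alpha^*)\big\rceil.$$

For $N=10{,}000$ this expression equals $7$, the value observed in [1].

## 6 Discussion

Once the sequences have enough variable regions, the number of species that reads of length $L$ can distinguish is decided by the lengths and ends of the sequences. It is $3\cdot4^{L-1}+1$ for common primers and equal lengths, and asymptotically $\alpha^*4^L$ for random ends.

We have not optimized $b_0$, and the value given by the proof is very large. The results therefore do not certify identifiability at the actual length of the 16S gene, although the obstruction in Proposition 1 holds at every length. It would be interesting to know the smallest ratio $n/L$ for which the threshold is $\alpha^*4^L$. By Remark 2 it is at least $2$.

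Our model takes variable regions to be independent across species. It does not describe the small groups of close relatives that remain unidentifiable with long reads in [1]. The rank also does not determine how many reads are needed. The error bound of [1] involves the smallest eigenvalue of $A^\top A$, and its behaviour between the two thresholds found here is a natural next question.

## Appendix

### A.1 Proof of Proposition 1

For $e\in E$, let $e^-,e^+\in V$ be its prefix and suffix. The de Bruijn graph on $V$ has an edge $e$ from $e^-$ to $e^+$. Define a linear map $\Pi$ by

$$\Pi\mathbf 1_e=(\mathbf 1_{e^+}-\mathbf 1_{e^-},\,1).$$

Summing along each sequence gives $B=\Pi C$.

The first block of $\Pi$ is the incidence matrix of a connected graph, so it has rank $|V|-1$ over every field. The loop $\mathrm{AA}\cdots\mathrm A$ is mapped to $(\mathbf 0,1)$. Hence, over every field,

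$$\operatorname{rank}\Pi=|V|,\qquad\dim\ker\Pi=D.\tag{3}$$

Restricting $\Pi$ to the column space of $C$ gives $\operatorname{rank}C\le D+\operatorname{rank}B$. Every linear relation among the columns of $C$ also holds among those of $B$, so a column that is essential in $B$ is essential in $C$. ∎

### A.2 Sums That Are Nearly Determined by the Ends

Fix a prime $p$. For $f:E\to\mathbb F_p$ and a word $W$, write $f(W)=\langle f,c(W)\rangle$. Call $f$ and $g$ *equivalent* if

$$g(e)=f(e)+\phi(e^+)-\phi(e^-)+a$$

for some $\phi:V\to\mathbb F_p$ and $a\in\mathbb F_p$. This says that $g-f$ is in the row space of $\Pi$.

Let $W$ be a uniform word of length $6L$, with first and last $L-1$ letters $u$ and $v$. Define

$$\rho(f)=\min_{F:V^2\to\mathbb F_p}\Pr\big(f(W)\ne F(u,v)\big).$$

This quantity is unchanged by equivalence and by multiplication of $f$ by a nonzero scalar.

Let $\xi_1,\xi_2,\dots$ be independent uniform letters. Put $e_t=\xi_t\cdots\xi_{t+L-1}$ for $t\ge1$ and $X_t=\xi_{t+1}\cdots\xi_{t+L-1}$ for $t\ge0$. Then $(X_t)$ is the stationary random walk on the de Bruijn graph, and $e_t$ leads from $X_{t-1}$ to $X_t$. Define

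$$h(g)=\Pr\big(g(e_t)\ne0\text{ for some }1\le t\le L\big).$$

**Lemma 1.** *Every $f$ is equivalent to some $g$ with $h(g)\le8\rho(f)$.*

*Proof.* We may assume $\rho=\rho(f)<1/8$. Write $T_k=\sum_{t=1}^kf(e_t)$, with $T_0=0$. We replace $f$ by an equivalent function twice, and $T_k$ always refers to the current one.

*Step 1: removing the dependence on the start.* Take an optimal $F$. By averaging, fix a prefix $u$ given which the error probability is at most $\rho$. For $1\le k\le3L$, split the word as $uW'z$, where $W'$ has length $k+L-1$. Then $z$ has length $4L+2-k\ge L-1$, so it determines $v$. By averaging again, fix $z=z_k$ so that the conditional error probability is still at most $\rho$.

Identify $W'$ with $\xi_1\cdots\xi_{k+L-1}$. We have

$$f(uW'z_k)=f(uX_0)+T_k+f(X_kz_k).$$

Replace $f(e)$ by $f(e)+f(ue^-)-f(ue^+)$. This adds $f(uX_0)-f(uX_k)$ to $T_k$, so there are now functions $\beta_k:V\to\mathbb F_p$ with

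$$\Pr\big(T_k\ne\beta_k(X_k)\big)\le\rho\qquad(1\le k\le3L).$$

*Step 2: removing the dependence on the end.* Let $1\le k\le2L$. By stationarity, outside an event of probability at most $2\rho$,

$$T_k=T_{k+L}-(T_{k+L}-T_k)=\beta_{k+L}(X_{k+L})-\beta_L(X_{k+L}).$$

Since $X_{k+L}$ is independent of $T_k$, there is a constant $a_k$ with $\Pr(T_k\ne a_k)\le2\rho$.

For $k<2L$, the equalities $T_k=a_k$, $f(e_{k+1})=a_1$ and $T_{k+1}=a_{k+1}$ hold together with probability at least $1-6\rho>0$. Hence $a_k=ka_1$ for all $k\le2L$. After subtracting $a_1$ from $f$,

$$\Pr(T_k\ne0)\le2\rho\qquad(1\le k\le2L).\tag{4}$$

*Step 3: correction along the whole walk.* Let $J$ be uniform on $\{1,\dots,L\}$ and independent of the walk. For $w\in V$, let $\phi(w)$ be a most likely value of $T_J$ given $X_0=w$. Every other value has conditional probability at most $1/2$. Put

$$g(e)=f(e)+\phi(e^+)-\phi(e^-),\qquad\tau=\inf\{t\ge0:T_t+\phi(X_t)\ne0\}.$$

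The value $g(e_t)$ is the increment of $T_t+\phi(X_t)$ at time $t$. Therefore $h(g)\le\Pr(\tau\le L)$.

Condition on the walk up to time $\tau$, on the event $\tau\le L$. By the Markov property, $T_{\tau+J}-T_\tau$ is distributed as $T_J$ for a walk started at $X_\tau$. Since $-T_\tau\ne\phi(X_\tau)$, we have $T_{\tau+J}\ne0$ with conditional probability at least $1/2$. On the other hand, given the entire walk, $\tau+J$ takes any one value with probability at most $1/L$. By (4),

$$\tfrac12\Pr(\tau\le L)\le\Pr(\tau\le L,\ T_{\tau+J}\ne0)\le\frac1L\sum_{k=1}^{2L}\Pr(T_k\ne0)\le4\rho.$$

This proves the lemma. ∎

**Lemma 2.** *If $\lambda\ge20\ln p$, then*

$$\sum_{g\in\mathbb F_p^E\setminus\{0\}}\exp\big(-\lambda Qh(g)\big)\le Q^{-3}.$$

*Proof.* Let $U\ne\emptyset$ be the support of $g$. Splitting according to the last visit to $U$ gives

$$h(g)=\sum_{e\in U}\sum_{t=1}^L\Pr\big(e_t=e,\ e_{t+1},\dots,e_L\notin U\big).\tag{5}$$

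We derive two lower bounds. First apply the same decomposition to a single $e\in U$. For $1\le i<L$ we have $\Pr(e_{t+i}=e\mid e_t=e)\le4^{-i}$, and these bounds sum to less than $1/3$. Hence $Qh(g)\ge2L/3$.

Next, for $e\in U$, let $\gamma(e)$ be the least $i\in\{1,\dots,L\}$ such that the last $L-i$ letters of $e$ form a prefix of some element of $U$. Choose such an element $\pi(e)$, which may be $e$ itself. If $e_t=e$ and $t>L-\gamma(e)$, no further visit to $U$ is possible by time $L$. Each of these $\gamma(e)$ values of $t$ contributes $1/Q$ to (5). Thus

$$Qh(g)\ge\ell(g):=\sum_{e\in U}\gamma(e).$$

We claim that at most $(64p)^\ell$ functions $g$ have $\ell(g)=\ell$. Label each $e\in U$ by its first $\gamma(e)$ letters. Then $e$ consists of the first $L$ letters of the concatenated labels of $e,\pi(e),\pi^2(e),\dots$. So $g$ is determined by the isomorphism type of the directed graph $e\mapsto\pi(e)$, with the label and the value $g(e)$ attached to each vertex.

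Each component of this graph has exactly one cycle. Delete one arc from each cycle, make its tail a root, and mark its head. After ordering the trees and the children of each vertex, we have a marked plane forest on $s=|U|\le\ell$ vertices, from which the graph can be recovered. List the vertices in depth-first order. There are at most

- $2^\ell$ choices for the list of label lengths, which also fixes $s$;
- $4^s$ plane forests and $2^s$ sets of marks;
- $4^\ell$ choices for the letters of the labels, and $p^s$ for the values of $g$.

The product is at most $(64p)^\ell$, as claimed.

Averaging the two lower bounds gives $Qh(g)\ge L/3+\ell(g)/2$. The sum in the lemma is therefore at most

$$p^{-20L/3}\sum_{\ell\ge1}(64p^{-9})^\ell\le2^{-6L}=Q^{-3}.\qquad∎$$

### A.3 The Probability of a Given Linear Relation

In this section the database has $b$ variable regions, all linear algebra is over $\mathbb F_p$, and $\mathbf x\in\mathbb F_p^N$ is a fixed vector with $s\ge1$ nonzero entries. We need one estimate for large $s$ and one for small $s$.

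**Lemma 3.** *If $B\mathbf x=0$ and $sb\ge40p^2Q\ln p$, then $\Pr(C\mathbf x=0)\le(1+Q^{-3})p^{-D}$.*

*Proof.* The vector $C\mathbf x$ always lies in $\ker\Pi$, which has $p^D$ elements by (3). Put $\omega=\exp(2\pi\mathrm i/p)$. The characters of $\ker\Pi$ are the maps $\mathbf z\mapsto\omega^{\langle f,\mathbf z\rangle}$, one for each equivalence class $[f]$. Hence

$$\Pr(C\mathbf x=0)=p^{-D}\sum_{[f]}\mathbb E\,\omega^{\langle f,C\mathbf x\rangle}.\tag{6}$$

Suppose a random variable $Y\in\mathbb F_p$ has largest point probability $\mu$, and let $Y'$ be an independent copy. We have $\Pr(Y\ne Y')\ge1-\mu$ and $1-\cos(2\pi/p)\ge8/p^2$. Therefore

$$|\mathbb E\,\omega^Y|=\Big(\mathbb E\cos\frac{2\pi(Y-Y')}{p}\Big)^{1/2}\le1-\frac{4(1-\mu)}{p^2}.\tag{7}$$

Condition on the first and last $L-1$ letters of every variable region. Any $L$-mer containing a letter that is still random lies within one region. So $\langle f,C\mathbf x\rangle$ is a constant plus $sb$ independent terms $x_jf(W)$, one for each variable region $W$ of each species $j$ with $x_j\ne0$.

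Apply (7) to these terms and average over the conditioning. The ends of different regions are independent, and for each region the mean of $1-\mu$ is $\rho(f)$. With $g$ from Lemma 1, we obtain

$$\big|\mathbb E\,\omega^{\langle f,C\mathbf x\rangle}\big|\le\Big(1-\frac{4\rho(f)}{p^2}\Big)^{sb}\le\exp\Big(-\frac{sb}{2p^2}h(g)\Big).$$

Distinct nonzero classes give distinct nonzero functions $g$. By Lemma 2 with $\lambda=sb/(2p^2Q)$, their total contribution to the sum in (6) is at most $Q^{-3}$ in absolute value. The zero class contributes $1$. ∎

**Lemma 4.** *For every integer $1\le M\le\min(sb,Q)$,*

$$\Pr(C\mathbf x=0)\le\big(23(M/Q)^{1/3}\big)^M.$$

*Proof. Step 1: avoiding a subspace.* Fix $u,v\in V$, an integer $k\ge1$, and a subspace $\Gamma\subseteq\mathbb F_p^E$ of dimension at most $k$. We show that, for uniform $e\in E$,

$$\Pr\big(c(uev)\in\Gamma\big)\le15\sqrt{k/Q}.\tag{8}$$

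We may assume $k\le Q$. Put $d=\lceil\sqrt{Q/k}\rceil\le2\sqrt{Q/k}$. Denote the $L$-mers of $uev$ by $e^{(t)}$, for $|t|<L$, where $e^{(t)}$ starts $t$ positions after $e$.

The word $e^{(t)}$ has $|t|$ letters prescribed by $u$ or $v$. So all the $e^{(t)}$ with $|t|>d$ lie in a set $U_0$ that does not depend on $e$ and has size at most $2Q\sum_{t>d}4^{-t}\le Q/d$. Also, for each $t\ne0$, the equation $e^{(t)}=e$ has at most one solution, since it forces $e$ to have period $|t|$ and prescribes $|t|$ consecutive letters.

Let $U=\{e:c(uev)\in\Gamma\}$. Obtain $U'$ from $U$ by removing $U_0$ and the at most $2d$ solutions of $e^{(t)}=e$ with $0<|t|\le d$. For $e\in U'$, the vector $c(uev)$ has entry $1$ at $e$, and at most $2d$ other nonzero entries within $U'$.

Join two elements of $U'$ if the vector of either one is nonzero at the other. This graph has average degree at most $4d$, so by Turán's theorem it has an independent set of size at least $|U'|/(4d+1)$. The vectors indexed by this set contain an identity submatrix and lie in $\Gamma$. Hence $|U'|\le(4d+1)k$, and

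$$|U|\le(4d+1)k+2d+Q/d\le7dk+Q/d\le15\sqrt{kQ}.$$

This proves (8).

*Step 2: summing independent contributions.* Choose $M$ variable regions belonging to species in the support of $\mathbf x$. In each one, leave positions $L,\dots,2L-1$ random, and condition on all other letters of the database. Then

$$C\mathbf x=\mathbf z+Y_1+\dots+Y_M,$$

where $\mathbf z$ is fixed and the $Y_i$ are independent. Each $Y_i$ is a nonzero multiple of a vector $c(uev)$ as in (8).

Put $r=\lceil(Q/M)^{1/3}\rceil\le2(Q/M)^{1/3}$, and take independent copies $Y_{i,1},\dots,Y_{i,r}$ of each $Y_i$. Order the pairs $(i,a)$ lexicographically. Call $Y_{i,a}$ *old* if it lies in the span of its predecessors, and let $O_i$ be the number of old vectors with first index $i$.

The number of tuples $(a_1,\dots,a_M)$ with $\mathbf z+\sum_iY_{i,a_i}=0$ is at most $\prod_i(1+O_i)$. To see this, choose the indices in the order $a_M,\dots,a_1$. Given $a_{i+1},\dots,a_M$, the vector $Y_{i,a_i}$ must lie in a prescribed coset of the span of $\{Y_{i',a}:i'<i\}$. Of the vectors $Y_{i,a}$ in that coset, all but the first are old.

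The expected number of such tuples is $r^M\Pr(\mathbf z+\sum_iY_i=0)$. By (8), the expectation of $O_i$, given all vectors with smaller first index, is at most $15r\sqrt{rM/Q}$. It follows that

$$\Pr\Big(\mathbf z+\sum_iY_i=0\Big)\le\Big(\frac1r+15\sqrt{\frac{rM}{Q}}\Big)^M\le\Big((1+15\sqrt2)(M/Q)^{1/3}\Big)^M.$$

Since $1+15\sqrt2<23$, averaging over the conditioning completes the proof. ∎

### A.4 Proof of Proposition 2

Let $K=6\cdot23^{21}\cdot21^7$ and $b_0=\lceil40\sqrt K\rceil$. The rank formula is equivalent to $\dim\ker C=\max(0,\sigma)$. By Proposition 1, it can fail only if $\dim\ker C$ is larger than this.

Assume first that $\sigma\le D$. Then $N\le2D+|V|<2Q$.

*Reduction modulo $p$.* Let the columns of $H$ be a basis of the lattice $\ker B\cap\mathbb Z^N$. There are $N-\operatorname{rank}B=D+\sigma$ of them. They remain independent modulo $p$, because an integer vector lies in this lattice whenever $p$ times it does. Let $\Lambda\subseteq\mathbb F_p^N$ be their span, and put

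$$\nu=\dim_{\mathbb F_p}\{\mathbf x\in\Lambda:C\mathbf x=0\}.$$

The real null space of $C$ is contained in that of $B$, so its dimension is the real nullity of $CH$. Reduction modulo $p$ cannot decrease nullity. Thus

$$\max(0,\sigma)\le\dim\ker C\le\nu.\tag{9}$$

*Counting null vectors.* Put $s_0=40p^2Q\ln p/b$. By Lemma 3, the vectors of $\Lambda$ with at least $s_0$ nonzero entries contribute at most $(1+Q^{-3})p^\sigma$ to $\mathbb E\,p^\nu$.

Now let $1\le s<s_0$ and $y=s/Q$. Since $b\ge b_0p^3$ and $\ln p\le\sqrt p$, we have $y\le40/(b_0\sqrt p)$. In particular $Kpy^2\le1$, and $M=21s$ is admissible in Lemma 4. The vectors with exactly $s$ nonzero entries contribute at most

$$\binom Nsp^s\big(23^{21}(21y)^7\big)^s\le(Kpy^6)^s\le y^{4s}\le Q^{-4}.$$

Here we used $\binom Ns\le(6/y)^s$, and the fact that $(s/Q)^s$ is decreasing for $1\le s\le Q/3$. There are fewer than $Q$ such values of $s$. Including the zero vector, we get

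$$\mathbb E\,p^\nu\le(1+Q^{-3})(1+p^\sigma).$$

By (9), the variable $p^{\nu-\max(0,\sigma)}-1$ is nonnegative, and it is at least $p-1$ if the rank formula fails. Its expectation is at most

$$(1+Q^{-3})(1+p^{-|\sigma|})-1\le p^{-|\sigma|}+2Q^{-3}.$$

By Markov's inequality, the failure probability is at most $(p^{-|\sigma|}+2Q^{-3})/(p-1)$.

*Large surplus.* If $\sigma>D$, delete species one at a time, without changing $\operatorname{rank}B$, until the surplus equals $D$. If the remaining database has rank $D+\operatorname{rank}B$, then so does the original one. For $L\ge2$ we have $D\ge6L$, and hence $p^{-D}\le Q^{-3}$. The failure probability is therefore at most $3Q^{-3}/(p-1)$. ∎

### A.5 Proofs of Propositions 3 and 4

With $p=2$ and $|\sigma|\ge6L$, the bound (1) is at most $4Q^{-3}$. This gives part 1 of Proposition 3.

For part 2, fix a set $I$ of species whose columns span the column space of $B$ and whose surplus is $6L$. Then $|I|\le Q+6L<2Q$. Consider the database $I$, together with the databases obtained from the full one by deleting a single $j\in I$ whose column in $B$ is not essential.

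There are at most $2Q$ of these databases. Each has a boundary matrix of rank $\operatorname{rank}B$ and surplus at least $6L$. With probability at least $1-8Q^{-2}$, all their count matrices have rank $D+\operatorname{rank}B$. By Proposition 1, each of them then spans the column space of $C$. Every species whose column in $B$ is not essential is omitted from one of them, and so is not identifiable. The other species are identifiable by Proposition 1.

In Proposition 4, all columns of $B$ are nonzero multiples of one vector. Thus $\sigma=N-D-1$, and no column of $B$ is essential when $N\ge2$. Part 1 follows from Propositions 1 and 2, using Bertrand's postulate to choose an admissible $p\ge\frac12(b/b_0)^{1/3}$. Part 2 follows from Proposition 3. ∎

### A.6 Proof of Proposition 5

Each sequence has room for $8b_0$ variable regions. After conditioning on the other letters, we may apply Proposition 2 with $p=2$, and Proposition 3. By passing to subsequences we may assume $N/Q\to\alpha\in[0,\infty]$.

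*The surplus.* The graph $G$ has $Q/4$ vertices and $N$ edges with independent uniform ends. For $0<\alpha<\infty$ its mean degree tends to $8\alpha$. We use two results of Erdős and Rényi [16], both in the sense of convergence in probability:

- $\kappa(G)/|V|\to\eta-4\alpha\eta^2$;
- the fraction of vertices in the largest component tends to $1-\eta$, and the fraction in the second largest tends to $0$.

Loops and repeated edges do not affect these statements, since their expected number is bounded.

The first block of $B$ has rank $|V|-\kappa(G)$. Hence

$$\sigma=N-Q+\kappa(G)-\delta,\tag{10}$$

where $\delta=1$ if $(\mathbf 0,1)$ lies in the column space of $B$, and $\delta=0$ otherwise. It follows that $\sigma/Q\to\psi(\alpha)$ in probability. In the cases $\alpha=0$ and $\alpha=\infty$ we use instead the bounds $N-Q\le\sigma\le N-D$.

For $\alpha\le1/8$ we have $\eta=1$ and $\psi=-3/4$. For $\alpha>1/8$, implicit differentiation gives

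$$\eta'=-\frac{8\eta(1-\eta)}{1-8\alpha\eta}<0,\qquad\psi'=(1-\eta)^2>0.$$

At $\alpha=1$ we have $\psi=\eta/4-\eta^2>0$. So $\psi$ has a unique zero $\alpha^*$, and $\alpha^*<1$. Numerically, $\eta(\alpha^*)\approx3.366\times10^{-4}$ and $\alpha^*\approx0.999916$.

If $\alpha<\alpha^*$, then w.h.p. $\sigma\le-6L$. Proposition 3 and (10) give part 2, and also part 1 in this range. From now on let $\alpha\ge\alpha^*$.

*Essential columns of $B$.* We show that w.h.p., for every $j$, the columns other than $j$ have $(\mathbf 0,1)$ in their span. Fix $j$. Condition on the unordered pairs $\{u_i,v_i\}$, choose a spanning forest of $G$ with edge $j$ deleted, and condition on the orientations of the forest edges.

At least $N-|V|$ edges $i\ne j$ lie outside the forest. Subtracting a combination of forest columns from column $i$ leaves a vector $(\mathbf 0,m_i\pm a_i)$. Here $a_i$ is fixed by the conditioning, with $a_i=0$ for a loop, and the sign is given by the orientation of edge $i$. Since $m_i>0$, these vectors vanish independently, each with probability at most $1/2$. A union bound over $j$ gives failure probability at most $N2^{-(N-|V|)}\to0$.

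On this event $\delta=1$, so $D+\operatorname{rank}B=Q+1-\kappa(G)$. Moreover, a column of $B$ is then essential exactly when it is essential in the first block, that is, when its edge is a bridge.

*Exposing the last edges.* Suppose $\alpha<\infty$, and fix an integer $T$. Let $G'$ consist of the first $N-T$ edges. W.h.p. no two ends of the last $T$ edges lie in the same component of $G'$, unless it is the largest one. In that case, one of these edges is a bridge of $G$ exactly when at least one of its ends is outside the largest component of $G'$. The number of such edges is $\kappa(G')-\kappa(G)$.

Given $G'$, the events that these edges have an end outside the largest component are independent. Their common probability converges in probability to

$$\theta=1-(1-\eta)^2=\eta(2-\eta)\in(0,1).$$

This has two consequences. Taking $T=2$, exchangeability of the edges and Chebyshev's inequality show that the fraction of bridges converges in probability to $\theta$. For general $T$, the largest point probability of the binomial distribution is $O(T^{-1/2})$, so (10) gives

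$$\limsup_{L\to\infty}\Pr(|\sigma|\le k)=O(kT^{-1/2})$$

for every fixed $k\ge1$. As $T$ is arbitrary, $|\sigma|\to\infty$ in probability, even when $\alpha=\alpha^*$. For $\alpha=\infty$ this follows from $\sigma\ge N-Q$.

Proposition 2 with $p=2$ now gives part 1. If $\alpha\in(\alpha^*,\infty)$, then w.h.p. $\sigma>6L$ and $\dim\ker A=\sigma$, and Proposition 3 gives part 3. The numerical bound on $\eta(2-\eta)$ holds because $\eta$ is decreasing. ∎

### A.7 Proof of Proposition 6

Put $L_1=\lfloor n/n_0\rfloor\ge4\log_2N-1$. The probability that the first $L_1$ letters of some sequence occur as a substring of another is at most

$$N^2n4^{-L_1}\le n_0N^22^{-L_1}\le2n_0N^{-2}.$$

Outside this event, for every $L_1\le L\le n$, each species has a read that occurs in no other species. The problem is then identifiable for all these $L$.

If $L\le L_1$ and $4^L\ge2N$, then $\sigma\le N-D\le-Q/4\le-6L$ for large $N$. By Proposition 3, the probability that identifiability fails for any such $L$ is at most

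$$\sum_{L:\,4^L\ge2N}4\cdot4^{-3L}=O(N^{-3}).$$

If $4^L<N$, the problem is not identifiable. At most one read length satisfies $N\le4^L<2N$, and whichever outcome occurs there, the identifiable read lengths form an interval $\{L_c,\dots,n\}$.

Finally, let $L^*=\lceil\log_4(N/\alpha^*)\rceil$. If $\log_4(N/\alpha^*)$ stays bounded away from the integers, then

$$\limsup\frac{N}{4^{L^*}}<\alpha^*<\liminf\frac{N}{4^{L^*-1}}.$$

Proposition 5, applied along subsequences at the read lengths $L^*$ and $L^*-1$, gives $L_c=L^*$ w.h.p. ∎
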